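# Is Naive Exploration Optimal? The Exact Asymptotic Regret of Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret of learning to control an unknown linear system with quadratic costs and Gaussian noise, including its leading constant. When the state is observed, the order $\sqrt n$ was known, but upper and lower bounds differed by system-dependent factors. When the state is hidden, even the order was unsettled for typical systems. We prove that in both cases the local minimax regret at almost every instance is $(c(\theta)+o(1))\sqrt n$, where $c(\theta)>0$ is the value of an explicit optimal design problem. One strategy attains this constant uniformly on any compact set of regular instances with a known stabilising controller, and no strategy improves on it outside a null set. With an observed state the constant has a closed form. With a hidden state the optimal strategy explores with finitely many sinusoids, and replacing them by white noise can cost an arbitrarily large factor.

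## 1 INTRODUCTION

Linear quadratic Gaussian (LQG) control is the basic model of reinforcement learning with continuous states. In each of $n$ rounds the learner observes an output $y_t\in\mathbb R^p$ and then chooses an input $u_t\in\mathbb R^m$. Starting from $\bar x_1=0\in\mathbb R^d$, the system evolves as

$$y_t=C\bar x_t+e_t,\qquad x_t=\bar x_t+Le_t,\qquad \bar x_{t+1}=Ax_t+Bu_t, \tag{1}$$

where the $e_t\sim\mathcal N(0,\Lambda)$ are independent and $\Lambda\succ0$. The instance is $\theta=(A,B,C,L,\Lambda)$, and the dimensions are known. We study two models.

- In *state feedback*, $C=L=I$. Then $y_t=x_t$ and $x_{t+1}=Ax_t+Bu_t+e_{t+1}$, which is the linear quadratic regulator (LQR).
- In *output feedback*, all five matrices are unknown. Then (1) is a partially observed linear system written in terms of its steady-state Kalman filter (see Remark 8).

Given known matrices $Q,R\succ0$, the regret is

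$$\operatorname{Reg}_n(\theta)=\mathbb E\Big[\sum_{t=1}^n \big(y_t^\top Qy_t+u_t^\top Ru_t\big)\Big]-nJ(\theta),$$

where $J(\theta)$ is the optimal average cost when $\theta$ is known. Policies may be randomised and may depend on $n$.

For state feedback, regret $\tilde O(\sqrt n)$ is achieved by optimism (Abbasi-Yadkori and Szepesvári, 2011) and by adding white noise to the controller of an estimated model (Mania et al., 2019; Jedra and Proutiere, 2022). Simchowitz and Foster (2020) showed that this second, "naive" approach attains the optimal order $m\sqrt{dn}$, up to logarithms and system-dependent factors. Wang and Janson (2021) computed the exact asymptotics of one such algorithm.

For output feedback, Simchowitz et al. (2020) obtain $\tilde O(\sqrt n)$. Lale et al. (2020) obtain polylogarithmic regret under an assumption of persistent excitation, while Ziemann and Sandberg (2025) prove $\sqrt n$ lower bounds for a particular class of systems. Tsiamis et al. (2023) survey the area. These results leave open which order is typical under output feedback, and how the optimal regret depends on the system in either model.

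We answer both questions. At almost every instance the optimal regret is asymptotic to $c(\theta)\sqrt n$, with $c(\theta)>0$ defined in (4). In particular, logarithmic expected regret is possible only on a null set. For the LQR,

$$c(\theta)=2m\sqrt{\operatorname{tr}\big(\Lambda P(\Sigma-\Lambda)P\big)},$$

where $P$ solves the Riccati equation and $\Sigma$ is the stationary state covariance under optimal control.

## 2 NOTATION

We write $\|x\|_G^2=x^\top Gx$. For a sequence $a=(a_t)$, let $\|a\|_2^2=\sum_t\|a_t\|^2$ and $\|a\|_\infty=\max_t\|a_t\|$. A matrix is *stable* if its spectral radius is less than one. A *stable filter* is a causal linear time-invariant map, started from rest, whose impulse response decays geometrically. It is bounded in both sequence norms. For a compact family of state-space filters with stable transition matrices, the decay is uniform, and the same holds for derivatives with respect to the matrices.

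Let $P$ be the stabilising solution of the Riccati equation, and put

$$\Psi=R+B^\top PB,\qquad K=-\Psi^{-1}B^\top PA,\qquad A_K=A+BK,\qquad A_L=A(I-LC).$$

Thus

$$P=C^\top QC+K^\top RK+A_K^\top PA_K,\qquad RK+B^\top PA_K=0. \tag{2}$$

The second identity gives $A=(I+BR^{-1}B^\top P)A_K$. Let $\Sigma$ solve $\Sigma=A_K\Sigma A_K^\top+L\Lambda L^\top$, and let $M=PA_K\Sigma A_K^\top P$.

We use the following standard facts (Lancaster and Rodman, 1995). If $(A,B)$ is stabilisable and $(A,C)$ is observable, then $P\succ0$ exists and is smooth in $(A,B,C)$, the matrix $A_K$ is stable, and the $k$-step optimal cost matrices $P_k$ converge to $P$.

A state feedback instance is *regular* if $(A,B)$ is stabilisable and $A\ne0$. An output feedback instance is *regular* if

1. $(A,B)$ is controllable, $(A,C)$ is observable and $A_L$ is stable;
2. $A$ is invertible, $(A_K,L)$ is controllable, and $A$ and $A_K$ have no common eigenvalue.

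The conditions in item 1 are the usual ones. Almost every instance that satisfies them also satisfies item 2 (Appendix C). In both models the regular instances form an open set on which $\Sigma\succ0$.

Given data $z_t=(y_t,u_t)$ and any parameter $\vartheta$, run (1) with the matrices of $\vartheta$ and with $e_t(\vartheta)=y_t-C\bar x_t$ in place of $e_t$. This defines $\bar x_t(\vartheta)$ and $x_t(\vartheta)$, the prediction $\hat y_t(\vartheta)=C\bar x_t(\vartheta)$, and the *deviation* $v_t(\vartheta)=u_t-Kx_t(\vartheta)$. They satisfy

$$\bar x_{t+1}=A_L\bar x_t+ALy_t+Bu_t,\qquad x_{t+1}=A_Kx_t+Bv_t+Le_{t+1}. \tag{3}$$

So for regular $\vartheta$, the sequences $x,\hat y,e,v$ are stable filters of $z$ that depend smoothly on $\vartheta$. Conversely, $x$ and $z$ are stable filters of $(e,v)$. A change of basis of the state affects neither the law of the data nor $\hat y$, $v$ or $\Psi$.

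## 3 LOWER BOUND

Under the optimal controller $u_t=Kx_t$, the pairs $(A,B)$ and $(A-\Delta K,B+\Delta)$ generate the same data, although their optimal controllers differ. A learner can distinguish them only by deviating, and the information carried by a deviation depends on its frequency.

Let $\mathcal F$ be the filter $(\mathcal Ff)_t=\sum_{k\ge1}CA_L^{k-1}f_{t-k}$, whose frequency response is $F(\omega)=C(e^{\mathrm i\omega}I-A_L)^{-1}$. For a probability measure $\nu$ on $[0,\pi]$, define

$$N_\nu=\int\operatorname{Re}\big(F(\omega)^*\Lambda^{-1}F(\omega)\big)\,\nu(d\omega).$$

We write $N_0$ for the case of uniform $\nu$. This is an observability Gramian, so $N_0\succ0$. Our constant is

$$c(\theta)=2m\sqrt{\gamma(\theta)},\qquad \gamma(\theta)=\inf_{\nu:\,N_\nu\succ0}\operatorname{tr}\big(MN_\nu^{-1}\big). \tag{4}$$

**Theorem 1.** *In either model, let $\theta_0$ be regular and let $\varepsilon_n\to0$ with $n^{1/4}\varepsilon_n\to\infty$. Every sequence of policies satisfies*

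$$\liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le\varepsilon_n}\frac{\operatorname{Reg}_n(\theta)}{\sqrt n}\ \ge\ c(\theta_0).$$

To interpret (4), suppose the learner spends regret $s$ probing one input direction with spectrum $\nu$. This buys information $sN_\nu$, and the remaining uncertainty costs $n\operatorname{tr}(MN_\nu^{-1})/s$. Minimising the sum gives $2\sqrt{n\gamma}$ for each of the $m$ directions.

A policy tailored to one instance can of course do better on that instance. The next result, proved in Appendix B, shows that such instances are exceptional.

**Corollary 2.** *For every sequence of policies and Lebesgue-almost every regular $\theta$,*
$$\limsup_{n\to\infty}\operatorname{Reg}_n(\theta)/\sqrt n\ge c(\theta).$$

**Example 3 (State feedback).** Here $A_L=0$, so $N_\nu=\Lambda^{-1}$ for every $\nu$. Since $A_K\Sigma A_K^\top=\Sigma-\Lambda$, we obtain the formula in the introduction. It is of order $m\sqrt d$ for well-conditioned systems, in agreement with Simchowitz and Foster (2020).

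**Example 4 (Scalar output feedback).** If $d=m=p=1$, the best $\nu$ is a point mass at $0$ or $\pi$, according to the sign of $A_L$. Hence $\gamma=M\Lambda(1-|A_L|)^2/C^2$.

The lower bounds nearest to ours are those of Simchowitz and Foster (2020) and Ziemann and Sandberg (2025). The loss of identifiability in closed loop is classical (Polderman, 1986). From Simchowitz and Foster we take the perturbation above, the derivative of $K$ along it, and the device of fitting a gain to the inputs by least squares. Both papers bound the information by the whole regret. For a sharp constant we must split the regret into two disjoint parts, only one of which buys information, and keep track of the spectrum of that part.

Criteria like $\gamma$ are familiar in input design (Mehra, 1974; Gevers and Ljung, 1986; Wagenmaker et al., 2021). Colin et al. (2023) optimise exploration within an approximate model of the regret. A recent preprint (arXiv:2612.11287) derives sharp constants for a related probing problem. We know of no earlier matching constants for general LQR or LQG systems.

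## 4 PROOF OF THEOREM 1

We need two lemmas. The first is a standard expression of the regret in terms of $D_n=\mathbb E\sum_{t\le n}\|v_t(\theta)\|_\Psi^2$. We may assume that the regret is finite, in which case all signals are square integrable.

**Lemma 5.** *For regular $\theta$ we have $\operatorname{Reg}_n(\theta)=D_n-\mathbb E\|\bar x_{n+1}\|_P^2$. Moreover, for every regular $\theta_0$ and $\varepsilon>0$ there are constants $k,b$ and a neighbourhood of $\theta_0$ on which every policy satisfies $\operatorname{Reg}_n(\theta)\ge(1-\varepsilon)D_{n-k}-b$.*

*Proof.* By (2),
$$\|Cx\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_\Psi^2.$$
Since $e_t$ is independent of $\bar x_t$, the expected cost of round $t$ is
$$J+\mathbb E\|v_t\|_\Psi^2+\mathbb E\|\bar x_t\|_P^2-\mathbb E\|\bar x_{t+1}\|_P^2,$$
with $J=\operatorname{tr}(Q\Lambda)+\operatorname{tr}((P-C^\top QC)L\Lambda L^\top)$. Summing gives the first claim.

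Given the first $n-k$ rounds, the conditional means of the later signals follow the noiseless dynamics. By Jensen's inequality, the last $k$ rounds therefore cost at least $\mathbb E\|\bar x_{n-k+1}\|_{P_k}^2$. Hence
$$\operatorname{Reg}_n\ge D_{n-k}-\|P-P_k\|\,\mathbb E\|\bar x_{n-k+1}\|^2-kJ.$$
By (3), $\mathbb E\|\bar x_{n-k+1}\|^2=O(1+D_{n-k})$, uniformly in $k$ and in $\theta$ near $\theta_0$. Choose $k$ so that $\|P-P_k\|$ is small at $\theta_0$, and use continuity. ∎

For $\Delta\in\mathbb R^{d\times m}$ and $E\in\mathbb R^{d\times d}$, define

$$\theta[\Delta,E]=\big(A+E-\Delta\Psi^{1/2}K,\ B+\Delta\Psi^{1/2},\ C,\ L,\ \Lambda\big).$$

The columns of $\Delta$ are denoted by $\delta_1,\dots,\delta_m$. The second lemma is deterministic.

**Lemma 6.** *Let $\theta$ range over a compact set of regular instances, and let $\theta'=\theta[\Delta,E]$ with $(\Delta,E)$ small enough. For arbitrary data put $x=x(\theta)$, $w=\Psi^{1/2}v(\theta)$ and $f=Ex+\Delta w$. Then*

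$$\|\hat y(\theta')-\hat y(\theta)-\mathcal Ff\|_2=O\big((\|\Delta\|+\|E\|)\,\|f\|_2\big), \tag{5}$$

$$\|\Psi^{1/2}v(\theta')-w-\Delta^\top PA_Kx\|_2=O\big(\|\Delta\|\|w\|_2+(\|E\|+\|\Delta\|^2)\|x\|_2\big). \tag{6}$$

*Proof.* Primes refer to $\theta'$. Let $\zeta=\bar x(\theta')-\bar x(\theta)$. Then
$$x(\theta')-x=(I-LC)\zeta,\qquad \zeta_{t+1}=A'(I-LC)\zeta_t+f_t.$$
Thus $\|\zeta\|_2=O(\|f\|_2)$, and the filter $f\mapsto C\zeta$ is within $O(\|A'-A\|)$ of $\mathcal F$. This proves (5).

Next differentiate (2) in the direction $(\Delta,0)$. Here $\dot A_K=B\dot K$, so the first identity, simplified using the second, gives $\dot P=A_K^\top\dot PA_K$. Hence $\dot P=0$. The second identity then gives $\Psi\dot K=-\Psi^{1/2}\Delta^\top PA_K$. Therefore
$$\Psi^{1/2}(K'-K)=-\Delta^\top PA_K+O(\|E\|+\|\Delta\|^2).$$
Substituting into $\Psi^{1/2}v(\theta')=w-\Psi^{1/2}(K'-K)x-\Psi^{1/2}K'(I-LC)\zeta$ proves (6). ∎

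Fix a sequence $a=a_n$ with $n^{1/4}a\to\infty$ and $n^{1/6}a\to0$. Give $\Delta$ and $E$ independent centred Gaussian entries with standard deviations $a$ and $a^2$ respectively. Let $\Pi_n$ be the law of $\theta'=\theta_0[\Delta,E]$.

**Proposition 7.** *For every $c'<c(\theta_0)$ and every sequence of policies,*
$$\limsup_{n\to\infty}\Pi_n\big(\theta'\text{ is regular and }\operatorname{Reg}_n(\theta')\le c'\sqrt n\big)<1.$$

Theorem 1 follows by choosing $a=o(\varepsilon_n)$.

*Proof.* We may take $c'\ge0$. Suppose that the probability tends to one along a subsequence, and restrict to that subsequence. Fix a small $\varepsilon>0$ and take $k$ from Lemma 5. All sequences and sums below are over $t\le n-k$. Unprimed matrices, and the sequences $x,w,f$ of Lemma 6, refer to $\theta_0$. Let $\mathbb P$ be the joint law of $(\Delta,E)$ and the data.

*Step 1: sizes of the signals.* With prior probability tending to one,
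$$D_{n-k}(\theta')\le\frac{c'\sqrt n+b}{1-\varepsilon}. \tag{7}$$
Hence $\|v(\theta')\|_2=O_{\mathbb P}(n^{1/4})$. By (3), $\|z\|_2$ and $\|x\|_2$ are $O_{\mathbb P}(\sqrt n)$. The filters at $\theta'$ and $\theta_0$ differ by $O_{\mathbb P}(a)$, so
$$\|x-x(\theta')\|_2+\|w\|_2=O_{\mathbb P}(a\sqrt n),\qquad \|f\|_2=O_{\mathbb P}(a^2\sqrt n).$$
By (3), $x(\theta')$ is a stable Gaussian autoregression plus a sequence of norm $O_{\mathbb P}(n^{1/4})$. The law of large numbers, which holds uniformly near $\theta_0$, gives
$$X:=\sum_tx_tx_t^\top=n\Sigma+o_{\mathbb P}(n). \tag{8}$$

Define the loss
$$\mathcal L=\sum_t\|w_t+\Delta^\top PA_Kx_t\|^2.$$
The right side of (6) is $O_{\mathbb P}(a^2\sqrt n)=o_{\mathbb P}(n^{1/4})$. Therefore
$$\mathcal L=\sum_t\|v_t(\theta')\|_{\Psi'}^2+o_{\mathbb P}(\sqrt n). \tag{9}$$

*Step 2: passing to a linear model.* Let $\mathbb Q$ be the law with the same prior and policy, but with outputs generated by
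$$y_t=\hat y_t(\theta_0)+(\mathcal Ff)_t+e_t.$$
The difference of conditional means, $\eta=\hat y(\theta_0)+\mathcal Ff-\hat y(\theta')$, is predictable given $(\Delta,E)$. By (5), $\|\eta\|_2=O_{\mathbb P}(a^3\sqrt n)=o_{\mathbb P}(1)$. Under $\mathbb P$,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_t\eta_t^\top\Lambda^{-1}e_t-\frac12\sum_t\|\eta_t\|_{\Lambda^{-1}}^2.$$
The first sum is a martingale whose predictable variation tends to zero in probability. By stopping and Chebyshev's inequality, the sum does too. The likelihood ratio thus tends to one in probability, so the total variation distance $\mathbb E_{\mathbb P}(1-d\mathbb Q/d\mathbb P)_+$ tends to zero. Together with (7) and (9), this shows that for every fixed $\beta>0$,
$$\limsup_n\mathbb E_{\mathbb Q}\min\{\mathcal L/\sqrt n,\beta\}\le\frac{c'}{1-\varepsilon}. \tag{10}$$

*Step 3: splitting the loss.* Regress the $j$th coordinate of $w$ on $x$. That is, write $w_{tj}=b_j^\top x_t+r_{tj}$ with $\sum_tr_{tj}x_t=0$. By orthogonality,
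$$\mathcal L=\sum_{j=1}^m\|r_j\|_2^2+\sum_{j=1}^m\|b_j+A_K^\top P\delta_j\|_X^2. \tag{11}$$
Also $\|b_j\|_X\le\|w\|_2$, so $\|b_j\|=O_{\mathbb P}(a)$ by (8).

Let $\mathcal E$ be the event that $X\succeq(1-\varepsilon)n\Sigma$ and
$$(a^{-2}+a^{-4}\|b_j\|^2)\,I\preceq\varepsilon\sqrt n\,N_0\quad\text{for all }j.$$
This event depends only on the data. Since $a^{-2}=o(\sqrt n)$, its probability tends to one under $\mathbb P$, and hence under $\mathbb Q$.

*Step 4: only the residuals are informative.* Under $\mathbb Q$ the conditional mean of each output is affine in $(\Delta,E)$. The posterior is therefore Gaussian, and its precision is the quadratic form
$$\sum_t\|(\mathcal F(Ex+\Delta w))_t\|_{\Lambda^{-1}}^2+a^{-2}\|\Delta\|_F^2+a^{-4}\|E\|_F^2.$$
The marginal precision of $\delta_j$, evaluated at a vector $\delta$, is the minimum of this form subject to $\delta_j=\delta$. Set the other columns to zero and take $E=-\delta b_j^\top$. Then $Ex_t+\Delta w_t=\delta r_{tj}$.

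By Parseval's identity, the first term is now at most $\|r_j\|_2^2\,\delta^\top N_\nu\delta$, where $\nu$ is the normalised periodogram of $r_j$ folded onto $[0,\pi]$. On $\mathcal E$ the other two terms total at most $\varepsilon\sqrt n\,\delta^\top N_0\delta$. So on $\mathcal E$,
$$\operatorname{Cov}(\delta_j\mid\text{data})\succeq(s_jN_{\nu_j})^{-1},\qquad s_j=\|r_j\|_2^2+\varepsilon\sqrt n,$$
where $\nu_j$ is a mixture of the periodogram and the uniform measure.

*Step 5: conclusion.* Condition on data in $\mathcal E$. By (11), $\mathcal L=\sum_j\|r_j\|_2^2+\|Z\|^2$ for a Gaussian vector $Z$ with
$$\operatorname{tr}\operatorname{Cov}(Z)\ge(1-\varepsilon)n\sum_j\frac{\operatorname{tr}(MN_{\nu_j}^{-1})}{s_j}\ge\sum_j\frac{(1-\varepsilon)n\gamma}{s_j}.$$
Shifting a centred Gaussian cannot increase the probability of a centred ball (Anderson, 1955). Hence $\mathcal L$ stochastically dominates $Y=\sum_j\|r_j\|_2^2+\|Z-\mathbb EZ\|^2$. We have $\mathbb EY^2\le3(\mathbb EY)^2$ and
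$$\mathbb EY\ge\sum_j\Big(s_j+\frac{(1-\varepsilon)n\gamma}{s_j}\Big)-m\varepsilon\sqrt n\ge c_\varepsilon\sqrt n,\qquad c_\varepsilon=\sqrt{1-\varepsilon}\,c(\theta_0)-m\varepsilon.$$
Apply $\min\{y,\beta\}\ge y-y^2/(4\beta)$ to the variable $c_\varepsilon Y/\mathbb EY$, which is at most $Y/\sqrt n$. This gives
$$\mathbb E_{\mathbb Q}\big[\min\{\mathcal L/\sqrt n,\beta\}\mid\text{data}\big]\ge c_\varepsilon-\frac{3c_\varepsilon^2}{4\beta}\quad\text{on }\mathcal E.$$
For small $\varepsilon$ and large $\beta$ this contradicts (10). ∎

**Remark 8.** The textbook LQG model has a hidden state, independent process and measurement noises with covariances $W,V\succ0$, and an initial state drawn from $\mathcal N(0,\Omega)$, where $\Omega$ is the steady-state prediction covariance. Its input-output law is (1) with $\Lambda=C\Omega C^\top+V$ and $L=\Omega C^\top\Lambda^{-1}$.

Our alternatives change only $(A,B)$. Near $\theta_0$ they are textbook systems with the same $\Omega$ and $V$, and with $W'=\Omega-A'(\Omega-L\Lambda L^\top)A'^\top\succ0$. The change of basis $W^{1/2}W'^{-1/2}$, which is close to the identity, restores $W$. So Theorem 1 remains true when $W$ and $V$ are known and only $(A,B,C)$ is unknown.

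## 5 CONCENTRATION

For the upper bound, the learner is given a compact set $\Theta$ of regular instances containing $\theta$, and a stabilising controller. By this we mean a finite-dimensional stable filter, driven by $(y_t,u_{t-1})$ and with output $\kappa_t$, such that the closed loop under $u_t=\kappa_t$ has a stable transition matrix for every instance in $\Theta$. Then $z$ is a stable filter of $(e,u-\kappa)$, uniformly over $\Theta$. If the systems in $\Theta$ are stable, $\kappa=0$ suffices.

Call an event *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly over $\Theta$. Write $X\prec\alpha$, or $X=O_\prec(\alpha)$, if $\{\|X\|>n^\varepsilon\alpha\}$ is negligible for every $\varepsilon>0$. If $\alpha$ is a power of $n$ and $\mathbb E\|X\|^2$ is polynomially bounded, this implies $\mathbb E\|X\|=O(n^\varepsilon\alpha)$.

**Lemma 9.** *Let $a$ be the output of a stable filter driven by i.i.d. centred Gaussian vectors $\eta_t$, and let $1\le r\le n$. Over the first $r$ rounds:*

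1. *$\|a\|_\infty\prec1$. For lags $0\le i,j\le\lceil\log^2n\rceil$, the sum $\sum_ta_{t-i}a_{t-j}^\top$ is within $O_\prec(\sqrt r)$ of $r$ times the stationary mean of its summand.*
2. *If $b$ is deterministic, then $\sum_tb_t^\top a_t\prec\|b\|_2$.*
3. *If $b$ is predictable and $\|b\|_2\prec\alpha$, then $\sum_tb_t^\top\eta_t\prec\alpha$.*

*Proof.* The entries of $a_t$ and of the sums in parts 1 and 2 are Gaussian polynomials of degree at most two. Their variances are $O(1)$, $O(r)$ and $O(\|b\|_2^2)$ respectively. Starting from rest changes the mean of the quadratic sum by $O(\log^2n)$. By hypercontractivity, the $L^k$ norm of such a polynomial is at most $k$ times its $L^2$ norm. Markov's inequality and a union bound give parts 1 and 2. Part 3 follows from the exponential supermartingale for conditionally Gaussian increments. ∎

The strategy begins with $n_1=\lceil n^{2/5}\rceil$ rounds of $u_t=\kappa_t+\xi_t$, where the $\xi_t\sim\mathcal N(0,I)$ are independent. By (3),
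$$\hat y_t(\theta)=\sum_{i\ge1}H_iz_{t-i},\qquad H_i=CA_L^{i-1}[AL,\ B].$$
Regress $y_t$ on the previous $\lceil\log^2n\rceil$ values of $z$. Let $\tilde\theta\in\Theta$ be an instance whose $(H_1,\dots,H_{2d},\Lambda)$ is nearest to the fitted coefficients and residual covariance. Tildes denote quantities computed from $\tilde\theta$.

We parametrise instances near $\tilde\theta$ by $h=(g,\Delta)$.

- In state feedback, $\vartheta(h)=\tilde\theta[\Delta,g]$.
- In output feedback, $g=(g_C,g_L)$, and $\vartheta(h)$ is $\tilde\theta[\Delta,0]$ with $g_C$ added to $\tilde C$ and $g_L$ added to $\tilde L$.

**Theorem 10.** *Outside a negligible event, there are a basis of the state and an $h^*=(g^*,\Delta^*)$, both determined by $\theta$ and the first $n_1$ rounds, such that $(A,B,C,L)$ are the matrices of $\vartheta(h^*)$. Moreover,*
$$\|h^*\|+\|\Lambda-\tilde\Lambda\|\prec n^{-1/5}.$$

The proof is in Appendix A.

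## 6 OPTIMAL STRATEGY

The strategy has a *warm-up* phase, a *probing* phase and a *commit* phase, with a *recovery* phase as a safeguard. Solving a design problem at a rough estimate, and falling back on a safe policy after an anomaly, is the scheme used for linear bandits by Lattimore and Szepesvári (2017). The reduction to finitely many frequencies is classical (Mehra, 1974). The form we need is proved in Appendix D.

**Lemma 11.** *On the regular instances, $\gamma$ is positive, continuous and invariant under changes of basis. The infimum in (4) is attained by a measure with at most $q=d(d+1)/2+1$ atoms. For such minimisers, $N_\nu^{-1}$ is bounded on compact sets of regular instances.*

**Definition 12.** Let $\nu$ be such a minimiser for $\tilde\theta$, with atoms $\omega_1,\dots,\omega_q$ and weights $\nu_1,\dots,\nu_q\ge0$. Put $s=\sqrt{n\gamma(\tilde\theta)}$ and $\ell=\lceil n^{3/5}\rceil$. The *probe* $w$ has one block of $\ell$ rounds for each $j\le m$, each $k\le q$ and each $\phi\in\{\cos,\sin\}$. In round $\tau$ of this block, the $j$th coordinate of $w_t$ is $\sqrt{s\nu_k/\ell}\,\phi(\omega_k\tau)$ and the other coordinates are zero.

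The probe has length $n_2=2mq\ell$ and energy $\|w\|_2^2=ms$. All minimisers are selected measurably, which is possible by compactness.

> **Algorithm 1**
>
> **Input:** $n$, $\Theta$ and $\kappa$.
>
> *Warm-up.* Play $u_t=\kappa_t+\xi_t$ for $n_1$ rounds and compute $\tilde\theta$.
>
> *Probing.* Play $u_t=\tilde Kx_t(\tilde\theta)+\tilde\Psi^{-1/2}w_t$ for $n_2$ rounds. Let $\psi_t$ be the Jacobian of $h\mapsto\hat y_t(\vartheta(h))$ at $h=0$. Summing over the probing rounds, compute
> $$\hat h=(\hat g,\hat\Delta)=\arg\min_h\sum_t\|y_t-\hat y_t(\tilde\theta)-\psi_th\|^2_{\tilde\Lambda^{-1}},\qquad\hat\theta=\vartheta(\hat h).$$
>
> *Commit.* Play $u_t=K(\hat\theta)\,x_t(\hat\theta)$ until round $n$.
>
> *Recovery.* If, after the warm-up, an output or a proposed input has norm greater than $n$, or a required quantity is undefined, play $u_t=\kappa_t$ from that round on.

Every filter is run over the whole history, starting from round 1.

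**Theorem 13.** *In either model, Algorithm 1 satisfies*
$$\sup_{\theta\in\Theta}\Big|\frac{\operatorname{Reg}_n(\theta)}{\sqrt n}-c(\theta)\Big|\to0.$$

The optimal controller of a regular $\theta_0$ stabilises a small closed ball around $\theta_0$. Taking that ball as $\Theta$, and using Theorem 1 and the continuity of $c$, gives the exact local minimax regret.

**Corollary 14.** *For $\theta_0$ and $\varepsilon_n$ as in Theorem 1,*
$$\inf_{\text{policies}}\ \sup_{\|\theta-\theta_0\|\le\varepsilon_n}\operatorname{Reg}_n(\theta)=(c(\theta_0)+o(1))\sqrt n.$$

## 7 PROOF OF THEOREM 13

We first analyse the algorithm without the safeguard, and then show that the safeguard is triggered only on a negligible event. Write $\theta$ in the basis of Theorem 10. Outside a negligible event it lies in a fixed compact neighbourhood of $\Theta$ consisting of regular instances. Put $x=x(\theta)$ and $v=v(\theta)$. Throughout this section $N_\nu$ is evaluated at $\tilde\theta$.

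During the warm-up, $\|z\|_\infty+\|v\|_\infty\prec1$ by Lemma 9. Let $\bar z_t=\max_{r\le t}\|z_r\|$. By (3),
$$\bar z_t=O\Big(\|e\|_\infty+\max_{r\le t}\|v_r\|\Big). \tag{12}$$
In a probing round, comparing the filters at $\theta$ and $\tilde\theta$ gives
$$v_t=\tilde\Psi^{-1/2}w_t+O(\|h^*\|\bar z_t). \tag{13}$$
Since $h^*\prec n^{-1/5}$, the last term can be absorbed into the left side of (12). Hence $\bar z_{n_1+n_2}\prec1$.

Extend $w$ to the warm-up by $w_t=\tilde\Psi^{1/2}v_t(\tilde\theta)$. The whole sequence $w$ is determined by the warm-up. Define $Z_1,\dots,Z_m\in\mathbb R^d$ by requiring, for all $\Delta$,
$$\sum_jZ_j^\top\delta_j=s^{-1/2}\sum_{t\text{ probing}}(\tilde{\mathcal F}\Delta w)_t^\top\tilde\Lambda^{-1}e_t.$$

**Lemma 15.** *Given the warm-up, each $Z_j$ is centred Gaussian with covariance $N_\nu+O_\prec(n^{-1/5})$. Furthermore,*
$$\hat g-g^*\prec n^{-3/10},\qquad\sqrt s\,(\hat\delta_j-\delta_j^*)=N_\nu^{-1}Z_j+O_\prec(n^{-1/20}).$$

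*Proof.* Sums and sequence norms are over the probing rounds, and Lemma 9 is applied conditionally on the warm-up. By (5), $\psi_th=\psi^g_tg+(\tilde{\mathcal F}\Delta w)_t$, where $\psi^g$ is the Jacobian in $g$. We compute the blocks of the Gram matrix $G=\sum_t\psi_t^\top\tilde\Lambda^{-1}\psi_t$.

*The $\Delta$ block.* In the cosine and sine blocks for $(j,k)$, the sequence $\tilde{\mathcal F}\Delta w$ equals the real and imaginary parts, respectively, of
$$\sqrt{s\nu_k/\ell}\;e^{\mathrm i\omega_k\tau}\tilde F(\omega_k)\delta_j,$$
up to a geometrically decaying transient of norm $O_\prec(1)\|\Delta\|$. Adding the squares of the two parts removes the dependence on $\tau$. Hence
$$G_{\Delta\Delta}=s\operatorname{diag}(N_\nu,\dots,N_\nu)+O_\prec(\sqrt s).$$
Since $\Lambda-\tilde\Lambda\prec n^{-1/5}$, this also proves the claim about $Z_j$.

*The $g$ block.* In state feedback, $\psi^g_{t+1}g=g\,x_t(\tilde\theta)$. In output feedback, differentiating (1) with the data held fixed gives
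$$\psi_t^gg=g_C\bar x_t(\tilde\theta)+\tilde C\zeta_t,\qquad\zeta_{t+1}=\tilde A\big(\zeta_t+g_Le_t(\tilde\theta)-\tilde L\psi^g_tg\big). \tag{14}$$
The transition matrix of $\zeta$ is $\tilde A_L$. So in both models $\psi^g$ is a stable filter of $(e(\tilde\theta),v(\tilde\theta))$.

Let $\psi^0$ be the response of this filter to the input that equals $(e_t,0)$ in the probing rounds and is zero before them. During probing, $e_t(\tilde\theta)-e_t\prec n^{-1/5}$ and $\|v(\tilde\theta)\|_2=O(n^{1/4})$. The warm-up leaves a transient of norm $O_\prec(1)$. Thus $\|\psi^g-\psi^0\|_2\prec n^{1/4}$, while $\sqrt{n_2}$ is of order $n^{3/10}$. Parts 1 and 2 of Lemma 9 give
$$\frac{G_{gg}}{n_2}=\Gamma+O_\prec(n^{-1/20}),\qquad\frac{G_{g\Delta}}{\sqrt{sn_2}}\prec n^{-1/20},$$
where $\Gamma$ is the stationary mean of $\psi_t^{0\top}\tilde\Lambda^{-1}\psi^0_t$.

*Invertibility of $\Gamma$.* If $g^\top\Gamma g=0$, the impulse response from $e$ to $\psi^0g$ vanishes. In state feedback its first coefficient is $g$, so $g=0$. In output feedback, (3) and (14) give
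$$\tilde C\tilde A^kg_L+g_C\tilde A_K^k\tilde L=0\quad\text{for all }k\ge1.$$
Because the spectra are disjoint, some polynomial maps $\tilde A$ to $I$ and $\tilde A_K$ to $0$. Taking linear combinations shows that the two terms vanish separately for every $k\ge1$. Both matrices are invertible, so observability gives $g_L=0$ and controllability gives $g_C=0$. By compactness, $\Gamma^{-1}$ is uniformly bounded.

*The estimate.* Taylor's theorem gives
$$y_t-\hat y_t(\tilde\theta)=\psi_th^*+e_t+\rho_t,\qquad\|\rho\|_2\prec\sqrt{n_2}\,n^{-2/5}=O(n^{-1/10}).$$
Let $T$ be the diagonal matrix that scales $g$ by $\sqrt{n_2}$ and $\Delta$ by $\sqrt s$. Then
$$T(\hat h-h^*)=(T^{-1}GT^{-1})^{-1}\,T^{-1}\sum_t\psi_t^\top\tilde\Lambda^{-1}(e_t+\rho_t).$$
We have shown that $T^{-1}GT^{-1}=\operatorname{diag}(\Gamma,N_\nu,\dots,N_\nu)+O_\prec(n^{-1/20})$. By Cauchy–Schwarz, $\rho$ contributes $O_\prec(n^{-1/10})$. The normalised noise term is $O_\prec(1)$ by part 3 of Lemma 9, and its $\Delta$ block is $(Z_1,\dots,Z_m)$. Both estimates follow. ∎

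*Proof of Theorem 13.* Let $\Xi=\hat\Delta-\Delta^*$, so that $\Xi\prec n^{-1/4}$ and $\hat h-h^*\prec n^{-1/4}$. In the commit phase $v_t(\hat\theta)=0$, and therefore $v_t=O(\|\hat h-h^*\|\bar z_t)$. Absorbing this term in (12) gives $\bar z_n\prec1$. The safeguard is thus triggered only on a negligible event.

We now evaluate $\mathcal D=\sum_{t\le n}\|v_t\|_\Psi^2$ phase by phase. The warm-up contributes $O_\prec(n^{2/5})$. By (13), probing contributes $ms+O_\prec(n^{7/20})$. Together with the bound on $v_t$ just obtained, this gives $\|v\|_2\prec n^{1/4}$ over all $n$ rounds.

For the commit phase, let $\theta'=\theta[\Xi,0]$. By Theorem 10 and Lemma 15, the matrices $(A,B,C,L)$ of $\hat\theta$ and $\theta'$ differ by
$$O_\prec(n^{-3/10}+n^{-1/4}n^{-1/5})=O_\prec(n^{-3/10}).$$
So over the commit rounds $\|v(\theta')\|_2\prec n^{1/5}$. The right side of (6), with $(\Delta,E)=(\Xi,0)$, is $O_\prec(1)$. Hence, over the commit rounds,
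$$\|\Psi^{1/2}v+\Xi^\top PA_Kx\|_2\prec n^{1/5}.$$
By (3), Lemma 9 and the bound on $\|v\|_2$, the sum of $x_tx_t^\top$ over these rounds is $n\Sigma+O_\prec(n^{3/4})$. The commit phase therefore contributes $n\operatorname{tr}(\Xi^\top M\Xi)+O_\prec(n^{9/20})$. Using Lemma 15 once more,
$$\mathcal D=ms+\frac ns\sum_{j=1}^m\|N_\nu^{-1}Z_j\|^2_{\tilde M}+O_\prec(n^{9/20}). \tag{15}$$

It remains to take expectations with the safeguard in place. The difference $u_t-\kappa_t$ equals $\xi_t$ during the warm-up, is $O(n+\bar z_{n_1})$ during probing and commit, and is zero during recovery. Since $\kappa$ is stabilising, on every sample path
$$\bar z_n=O(n+\|e\|_\infty+\|\xi\|_\infty).$$
So $\mathcal D$ and $\|\bar x_{n+1}\|_P^2$ have polynomially bounded second moments. The same holds for the main term of (15), because $\tilde\theta\in\Theta$ always.

By Lemma 15, the expectation of the main term given the warm-up is
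$$ms+\frac{mn}s\operatorname{tr}(\tilde MN_\nu^{-1})+O_\prec(n^{3/10})=c(\tilde\theta)\sqrt n+O_\prec(n^{3/10}).$$
Theorem 10 and Lemma 11 give $\mathbb E\,c(\tilde\theta)\to c(\theta)$ uniformly on $\Theta$. Finally $\|\bar x_{n+1}\|_P^2\prec1$, and Lemma 5 completes the proof. ∎

## 8 SUB-OPTIMALITY OF WHITE-NOISE EXPLORATION

Suppose that the probe in Algorithm 1 is replaced by independent vectors $w_t\sim\mathcal N(0,sU/n_2)$, where $U\succ0$ and $s=\sigma\sqrt n$ for a constant $\sigma>0$. This is an explore-then-commit form of naive exploration.

By Lemma 9, the energy of this probe is asymptotic to $s\operatorname{tr}U$, and $G_{\Delta\Delta}$ is asymptotic to $sU\otimes N_0$. The rest of Section 7 applies after conditioning on the probe as well as on the warm-up. It gives
$$\frac{\operatorname{Reg}_n(\theta)}{\sqrt n}\to\sigma\operatorname{tr}U+\frac{\operatorname{tr}(U^{-1})\operatorname{tr}(MN_0^{-1})}\sigma.$$
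Even with the best $\sigma$, this exceeds $c(\theta)$ by the factor
$$\frac{\sqrt{\operatorname{tr}U\,\operatorname{tr}U^{-1}}}m\cdot\sqrt{\frac{\operatorname{tr}(MN_0^{-1})}{\gamma(\theta)}}.$$

In state feedback the second factor is one. White noise is then exactly optimal, provided that $U\propto I$, which means that the input noise has covariance proportional to $\Psi^{-1}$. Isotropic input noise corresponds to $U=\Psi$, and loses an unbounded factor as $\Psi$ becomes ill-conditioned.

In output feedback it can happen that no choice of $U$ suffices. Take the scalar system with $A=B=C=1$ and $L\in(0,1)$, which is a controlled random walk observed in noise. It is regular, with $A_L=1-L$ and $N_0=1/(\Lambda(1-A_L^2))$. By Example 4 the second factor is
$$\sqrt{\frac{2-L}{L}},$$
which diverges as $L\to0$. The filter averages over about $1/L$ rounds. A sustained deviation accumulates over that window, whereas white noise of the same cost mostly cancels.

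## 9 SUMMARY

We identified the optimal regret of adaptive linear quadratic control, with its constant, for both observed and hidden states. The order is $\sqrt n$ at almost every instance. The optimal strategy spends half of its regret on probing and the other half on the error that remains.

Several questions are not covered. The strategy uses the horizon, the state dimension and a stabilising controller. Its lower-order terms decay slowly, so the analysis says little about moderate horizons. We also excluded a null set of output feedback instances, including those where $A$ and $A_K$ share an eigenvalue. There the closed loop may hide further directions of the parameter, and the constant may differ from (4).

## A PROOF OF THEOREM 10

During the warm-up, $z$ is a stable filter of $(e,\xi)$. This filter has a stable inverse, since $e=y-\hat y(\theta)$ and $\xi=u-\kappa$. The stationary spectral density of $z$ is therefore bounded below, uniformly over $\Theta$. The same lower bound holds for the stationary covariance of any number of consecutive values of $z$.

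By Lemma 9, outside a negligible event the Gram matrix of the regression has smallest eigenvalue at least a constant times $n_1$. The correlation of the regressors with $e$ is $O_\prec(\sqrt{n_1})$. The omitted lags contribute less than any power of $1/n$. Hence the fitted coefficients and the residual covariance have error $O_\prec(n_1^{-1/2})$. Since $\theta\in\Theta$, the distance $\epsilon$ between the values of $(H_1,\dots,H_{2d},\Lambda)$ at $\theta$ and at $\tilde\theta$ satisfies $\epsilon\prec n^{-1/5}$. In state feedback $H_1=[A,B]$, and we are done.

For output feedback we use the realisation argument of Ho and Kalman (1966). Let $\mathcal O$ and $\mathcal C$ be the $d$-block observability and controllability matrices of $(A_L,[AL,B],C)$. Because $A_L=A-(AL)C$, both have rank $d$, and their $d$th singular values are bounded below on $\Theta$.

The blocks of $\mathcal O\mathcal C$ and $\mathcal OA_L\mathcal C$ are among $H_1,\dots,H_{2d}$. With $S=\tilde{\mathcal O}^\dagger\mathcal O$, it follows that
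$$S\mathcal C=\tilde{\mathcal C}+O(\epsilon),\qquad SA_L\mathcal C=\tilde A_L\tilde{\mathcal C}+O(\epsilon),\qquad C\mathcal C=\tilde C\tilde{\mathcal C}+O(\epsilon).$$
The matrix $S$ is bounded, and the first identity shows that $S^{-1}$ is bounded for small $\epsilon$. After the change of basis $S$, the matrices $A_L$, $AL$, $B$ and $C$ are within $O(\epsilon)$ of their values at $\tilde\theta$. So are $A=A_L+(AL)C$ and $L=A^{-1}(AL)$.

To reach the form $\vartheta(h^*)$, we need a further change of basis $S$ with
$$SAS^{-1}+SB\tilde K=\tilde A+\tilde B\tilde K.$$
At $\theta=\tilde\theta$ and $S=I$ this equation holds, and its derivative in $S$ is $Y\mapsto Y\tilde A_K-\tilde AY$. This map is invertible because the two spectra are disjoint. The implicit function theorem, applied uniformly on the compact set $\Theta$, gives a solution $S=I+O(\epsilon)$. In the resulting basis take $\Delta^*=(B-\tilde B)\tilde\Psi^{-1/2}$ and $g^*=(C-\tilde C,L-\tilde L)$. ∎

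## B PROOF OF COROLLARY 2

We use the translation argument of Bahadur (1964). Suppose the claim fails. Then there are numbers $c'$ and $n_0$, and a compact set $\mathcal S$ of regular instances with positive measure, such that
$$\operatorname{Reg}_n(\theta)\le c'\sqrt n\quad\text{and}\quad c'<c(\theta)\qquad\text{for all }\theta\in\mathcal S,\ n\ge n_0.$$

As $(\Delta,E)\to0$, the maps $\theta\mapsto\theta[\Delta,E]$ converge to the identity in $C^1$ on a neighbourhood of $\mathcal S$. They are eventually injective on $\mathcal S$ with Jacobian near one, and they send $\mathcal S$ into shrinking neighbourhoods of $\mathcal S$. The measure of these neighbourhoods tends to that of $\mathcal S$. Hence the measure of $\{\theta\in\mathcal S:\theta[\Delta,E]\notin\mathcal S\}$ tends to zero.

Write $\Pi_{n,\theta}$ for the prior of Proposition 7 centred at $\theta$. Fubini's theorem gives $\int_{\mathcal S}(1-\Pi_{n,\theta}(\mathcal S))\,d\theta\to0$. So along a subsequence $\Pi_{n,\theta}(\mathcal S)\to1$ for almost every $\theta\in\mathcal S$. This contradicts Proposition 7. ∎

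## C PROOF THAT ALMOST EVERY INSTANCE IS REGULAR

Let $\chi_A$ be the characteristic polynomial of $A$, and let $\mathcal G(\lambda)=C(\lambda I-A)^{-1}B$. The Riccati equation implies the return difference identity
$$R+\mathcal G(1/\lambda)^\top Q\,\mathcal G(\lambda)=\mathcal W(1/\lambda)^\top\Psi\,\mathcal W(\lambda),\qquad\mathcal W(\lambda)=I-K(\lambda I-A)^{-1}B.$$
Since $\det\mathcal W=\chi_{A_K}/\chi_A$, taking determinants and a Schur complement gives
$$\varphi(\lambda):=\lambda^d\det\begin{pmatrix}\lambda I-A&0&-B\\-C^\top QC&\lambda^{-1}I-A^\top&0\\0&B^\top&R\end{pmatrix}=\det\Psi\cdot\lambda^d\chi_{A_K}(\lambda)\chi_{A_K}(1/\lambda).$$
The discriminant of $\varphi$ and its resultant with $\chi_A$ are therefore polynomials in $(A,B,C)$.

Neither is identically zero. Indeed, take a companion system with $\chi_A=\lambda^d-1$ and with $\mathcal G$ equal to a fixed rank-one matrix divided by $\chi_A$. Then $\varphi$ is proportional to $\lambda^{2d}-(2+\alpha)\lambda^d+1$ for some $\alpha>0$. This has $2d$ distinct roots, and none is a root of $\chi_A$.

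So for almost every $(A,B,C)$, the matrix $A$ is invertible and $A_K$ has simple eigenvalues distinct from those of $A$. As $A_K$ does not depend on $L$, the pair $(A_K,L)$ is then controllable for almost every $L$. ∎

## D PROOF OF LEMMA 11

In state feedback, $N_\nu=\Lambda^{-1}$ for every $\nu$, and $M\ne0$ because $A_K\ne0$. The claims follow directly.

In output feedback, $P$, $A_K$ and $\Sigma$ are invertible, so $M\succ0$. Any $\nu$ at least as good as the uniform measure therefore satisfies
$$\|N_\nu^{-1}\|\le\frac{\operatorname{tr}(MN_0^{-1})}{\lambda_{\min}(M)}.$$
The matrices $N_\nu$ form the convex hull of a compact curve in a space of dimension $d(d+1)/2$. Hence the infimum is attained and positive, and Carathéodory's theorem bounds the number of atoms.

Continuity follows from the displayed bound, since $N_\nu$ is continuous in $\theta$ uniformly in $\nu$. A change of basis $S$ replaces $M$ by $S^{-\top}MS^{-1}$ and $N_\nu$ by $S^{-\top}N_\nu S^{-1}$, which leaves $\gamma$ unchanged. ∎
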